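\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{{\bf r}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Converse to the Subgaussian Comparison Theorem and\\
Sample Covariance Operators in Spaces of Finite Cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a centered random vector with covariance operator $\Sigma$ in a separable
Banach space $E$, and suppose that $X$ is $K$-subgaussian:
$$
\E e^{\la X,u\ra}\le e^{K^2\la\Sigma u,u\ra/2},\qquad u\in E^*.
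$$
We prove that if $E$ has finite cotype, then there is a centered Gaussian vector $Y$ in $E$
with the same covariance, and
$$
\E\|Y\|\lesssim \rho(E)\,K\log(eK)\,\E\|X\|.
$$
Here $\rho(E)$ is the best constant in the Maurey--Pisier comparison of Gaussian and
Rademacher sums in $E$. This is a converse to Talagrand's inequality
$\E\|X\|\lesssim K\E\|Y\|$. It requires no independence, symmetry or convexity, and in
every space its constant is optimal up to a factor of order $\log(eK)$.
It follows that all subgaussian vectors in $E$ are pregaussian if and only if $E$ has
finite cotype. In these spaces the Koltchinskii--Lounici upper bound for the sample covariance
holds for every subgaussian law, with the effective rank computed from $X$ itself, and we
prove the matching lower bound under a nondegeneracy condition on fourth moments. In every
other space, sample covariances of bounded subgaussian vectors can converge arbitrarily slowly.
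\end{abstract}

\section{Introduction}

Throughout, $(E,\|\cdot\|)$ is a nonzero real separable Banach space, $E^*$ is its dual, and
$\la x,u\ra$ is the duality pairing. A centered, weakly square integrable random vector $X$
in $E$ has a bounded covariance operator $\Sigma:E^*\to E$. Given independent copies
$X_1,\dots,X_n$ of $X$, one estimates it by the sample covariance $\hat\Sigma$:
$$
\Sigma u:=\E\la X,u\ra X,\qquad
\hat\Sigma u:=\frac1n\sum_{j=1}^n\la X_j,u\ra X_j .
$$
We assume that $\Sigma\ne0$. Operators carry the operator norm $\|\cdot\|$, so that
$\|\Sigma\|=\sup_{\|u\|\le1}\la\Sigma u,u\ra$.

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if
$A\lesssim B\lesssim A$. Subscripts list parameters on which the constants may depend.
Hilbertian norms are denoted by $|\cdot|$, the Schatten $q$-norm of a matrix by
$\|\cdot\|_q$, and the order of quadratic forms by $\preceq$. The sequences $(g_i)$ and
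$(\varepsilon_i)$ consist of independent standard normal variables and independent
symmetric signs.

\begin{definition}
For $K\ge1$, the vector $X$ is $K$-subgaussian if
$\E e^{\la X,u\ra}\le e^{K^2\la\Sigma u,u\ra/2}$ for all $u\in E^*$.
It is subgaussian if this holds for some $K$.
\end{definition}

Up to an absolute factor in $K$, this says that
$\|\la X,u\ra\|_{\psi_2}\le K\|\la X,u\ra\|_{L_2}$ for all $u$. It is a condition on
one-dimensional marginals, and it does not involve the norm of $E$.

\begin{definition}
The vector $X$ is pregaussian if some centered Gaussian vector $Y$ in $E$ has covariance
$\Sigma$. The effective ranks of $\Sigma$ (when $Y$ exists) and of $X$ are
$$
\rk(\Sigma):=\frac{(\E\|Y\|)^2}{\|\Sigma\|},\qquad
\rk(X):=\frac{(\E\|X\|)^2}{\|\Sigma\|}.
$$
\end{definition}

Koltchinskii and Lounici \cite{KL} showed that $\rk(\Sigma)$ is the sample size needed for
$\hat\Sigma$ to approximate $\Sigma$ when $X$ is Gaussian. For subgaussian $X$ they obtained
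an upper bound, under the additional hypothesis that $X$ is pregaussian. That bound is
expressed through $Y$, a vector that is not observed and need not exist. We determine the
spaces in which the additional hypothesis is automatic and $Y$ can be replaced by $X$.
The answer involves one parameter of the space.

\begin{definition}
Let $\rho(E)\in[1,\infty]$ be the least $\rho$ such that
$\E\|\sum_i g_ix_i\|\le\rho\,\E\|\sum_i\varepsilon_ix_i\|$ for all finite sequences
$(x_i)$ in $E$.
\end{definition}

Recall that $E$ has \emph{finite cotype} if, for some $q,C<\infty$, all finite sequences
satisfy $(\sum_i\|x_i\|^q)^{1/q}\le C\,\E\|\sum_i\varepsilon_ix_i\|$. Maurey and Pisier
\cite{MP} proved that this is equivalent to $\rho(E)<\infty$. The class includes $L_p$ and
the Schatten classes $S_p$ for $1\le p<\infty$, as well as all uniformly convex spaces.

Our results are as follows.
\begin{itemize}
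\item If $E$ has finite cotype, every $K$-subgaussian vector in $E$ is pregaussian, and
\begin{equation}\label{intro}
\frac{\E\|Y\|}{\rho(E)K\log(eK)}\lesssim\E\|X\|\lesssim K\,\E\|Y\|.
\end{equation}
The second inequality is Talagrand's, and the first is the main result of the paper.
For fixed $K$ it says that, up to a constant, no subgaussian vector falls further below its
Gaussian counterpart than Rademacher sums in the same space do. In a space of dimension $d$,
the factor $\rho(E)$ can be replaced by $\sqrt{\log(d+1)}$.
\item If $E$ has finite cotype and $X$ is $K$-subgaussian, then
$$
\E\|\hat\Sigma-\Sigma\|\lesssim_{K,\rho(E)}
\|\Sigma\|\biggl(\sqrt{\frac{\rk(X)}n}\vee\frac{\rk(X)}n\biggr).
$$
The reverse inequality holds under the nondegeneracy condition (\ref{nondeg}), with a
constant that also depends on the parameter in that condition.
\item If $E$ does not have finite cotype, there are bounded $1$-subgaussian vectors in $E$
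that are not pregaussian and for which $\E\|\hat\Sigma-\Sigma\|$ tends to zero as slowly as
one wishes.
\end{itemize}

\section{Main results}

We first state three known theorems. The first is Theorem 4 of \cite{KL}, with the
dependence on the subgaussian constant indicated.

\begin{theorem}\label{thKL}
If $X$ is $K$-subgaussian and pregaussian, then
$$
\E\|\hat\Sigma-\Sigma\|\lesssim_K
\|\Sigma\|\biggl(\sqrt{\frac{\rk(\Sigma)}n}\vee\frac{\rk(\Sigma)}n\biggr).
$$
If $X$ is Gaussian, the reverse inequality holds with an absolute constant.
\end{theorem}

The second is van Handel's strengthening \cite{vH} of Talagrand's comparison theorem
\cite{Tal}. A short proof was given by Song and Talagrand \cite{ST}.

\begin{theorem}\label{thvH}
There is an absolute constant $C_0$ with the following property. Let $\xi$ be a random
vector in a Euclidean space with $\E e^{\la\xi,t\ra}\le e^{|t|^2/2}$ for all $t$, and let
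$G$ be a standard Gaussian vector in that space. Then $\E f(\xi)\le\E f(C_0G)$ for every
convex function $f$.
\end{theorem}

A continuous seminorm $\nu$ on $E$ is the supremum of countably many linear functionals.
By Theorem \ref{thvH} and monotone convergence, a $K$-subgaussian pregaussian vector
therefore satisfies
\begin{equation}\label{upper}
\E\,\nu(X)^p\le(C_0K)^p\,\E\,\nu(Y)^p,\qquad p\ge1.
\end{equation}

The third is due to Maurey and Pisier \cite{MP}; see also Chapter 9 of \cite{LT}.

\begin{theorem}\label{thMP}
The space $E$ has finite cotype if and only if $\rho(E)<\infty$. If it does not, then for
every $N$ there are $x_1,\dots,x_N\in E$ such that
\begin{equation}\label{cube}
\max_i|t_i|\le\Bigl\|\sum_{i=1}^Nt_ix_i\Bigr\|\le2\max_i|t_i|,\qquad t\in\R^N.
\end{equation}
\end{theorem}

Classical arguments reverse (\ref{upper}) when the space has additional structure. In a
space of type $2$, every centered vector with $\E\|X\|^2<\infty$ is pregaussian \cite{LT}.
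In a Banach lattice of finite cotype, $\E\|Y\|$ is equivalent to the norm of a square
function, and the equivalence of the first two moments of the marginals is enough. The
Gaussian average property of Casazza and Nielsen \cite{CN} is an abstract form of this
argument. In a $K$-convex space, trace duality (see Chapter 3 of \cite{PisierBook}) and
(\ref{upper}) in the dual space give $\E\|Y\|\lesssim K\kappa(E)(\E\|X\|^2)^{1/2}$, where
$\kappa(E)$ is the $K$-convexity constant. This constant is infinite whenever $E$ contains the
spaces $\ell_1^N$ uniformly, and in dimension $d$ the argument gives a factor $\log d$.

One might try to reduce the general case to Theorem \ref{thMP} by showing that a subgaussian
orthonormal system dominates the Rademacher system in every norm. This is false, since
Bourgain and Lewko \cite{BL} constructed uniformly bounded subgaussian orthonormal systems
with unbounded Sidon constants. Nevertheless, the conclusion that such a reduction would give is
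true. To our knowledge, the following theorem is new even in its qualitative form.

\begin{theorem}\label{main}
Let $X$ be a $K$-subgaussian random vector in $E$.

{\rm(a)} If $E$ has finite cotype, then $X$ is pregaussian and
\begin{equation}\label{maina}
\E\|Y\|\lesssim\rho(E)\,K\log(eK)\,\E\|X\|<\infty.
\end{equation}

{\rm(b)} For arbitrary $E$, if $u_1,\dots,u_d\in E^*$ satisfy
$\la\Sigma u_i,u_j\ra=\delta_{ij}$, then
$$
\E\Bigl\|\sum_{i=1}^dg_i\,\Sigma u_i\Bigr\|\lesssim\sqrt{\log(d+1)}\,K\log(eK)\,\E\|X\|.
$$
In particular, $\E\|Y\|$ obeys this bound when $\dim E\le d$.
\end{theorem}

The proof occupies Section \ref{proof}. To see that (\ref{maina}) is sharp, let
$R=\sum_i\varepsilon_ix_i$ and let $\eta$ be an independent Bernoulli variable with mean
$K^{-2}$. Then $X=K\eta R$ is $K$-subgaussian, has the same covariance as $R$, and satisfies
$\E\|X\|=K^{-1}\E\|R\|$. Thus, for every $E$ and $K$, the best constant in (\ref{maina}) is
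at least $\rho(E)K$. We do not determine the exact logarithmic dependence on $K$.
A vector of independent signs in $\ell_\infty^d$ shows that the dependence on $d$ in
part (b) is optimal.

The theorem determines all the moments of $\|X\|$ from the covariance and the
one-dimensional marginals.

\begin{corollary}\label{moments}
If $E$ has finite cotype and $X$ is $K$-subgaussian, then for all $p\ge1$
$$
(\E\|X\|^p)^{1/p}\asymp_{K,\rho(E)}\E\|Y\|+\sup_{\|u\|\le1}(\E|\la X,u\ra|^p)^{1/p}.
$$
\end{corollary}

\begin{proof}
The lower bound follows from (\ref{maina}). For the upper bound put $w=\E\|Y\|$. By
Sudakov's inequality, the unit ball of $E^*$ has a $\delta$-net $T$ for the seminorm
$\la\Sigma u,u\ra^{1/2}$, with at most $e^p$ points and $\delta\lesssim w/\sqrt p$. Then
$$
\|X\|\le\max_{u\in T}|\la X,u\ra|+\nu(X),\qquad
\nu(x):=\sup\{\la x,u\ra:\|u\|\le2,\ \la\Sigma u,u\ra\le\delta^2\}.
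$$
The $L_p$-norm of the maximum is at most $e\max_{u\in T}\|\la X,u\ra\|_{L_p}$. By
(\ref{upper}) and Gaussian concentration,
$\|\nu(X)\|_{L_p}\lesssim K(w+\delta\sqrt p)\lesssim Kw$.
\end{proof}

We turn to the sample covariance. For the sharp lower bound we need one functional whose
products with all the others fluctuate: for some $a\in(0,1]$ and some $u\in E^*$ with
$\|u\|\le1$,
\begin{equation}\label{nondeg}
\operatorname{Var}\bigl(\la X,u\ra\la X,v\ra\bigr)\ge a^2\|\Sigma\|\la\Sigma v,v\ra,
\qquad v\in E^*.
\end{equation}
A Gaussian vector satisfies (\ref{nondeg}) for every $a<1$. Expanding the variance shows
that it also holds, for every $a^2<\min(1,b/2)$, when $X$ is a linear image of a vector with
independent standardized coordinates $\xi_i$ such that $\operatorname{Var}(\xi_i^2)\ge b>0$.

\begin{theorem}\label{cov}
Let $E$ have finite cotype and let $X$ be $K$-subgaussian. Then
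$\rk(X)\asymp_{K,\rho(E)}\rk(\Sigma)$, and for all $n\ge1$
\begin{equation}\label{cov1}
\|\Sigma\|\frac{\rk(X)-1}{n}\le\E\|\hat\Sigma-\Sigma\|\lesssim_{K,\rho(E)}
\|\Sigma\|\biggl(\sqrt{\frac{\rk(X)}n}\vee\frac{\rk(X)}n\biggr).
\end{equation}
If in addition {\rm(\ref{nondeg})} holds, then
\begin{equation}\label{cov2}
\E\|\hat\Sigma-\Sigma\|\asymp_{K,a,\rho(E)}
\|\Sigma\|\biggl(\sqrt{\frac{\rk(\Sigma)}n}\vee\frac{\rk(\Sigma)}n\biggr).
\end{equation}
\end{theorem}

\begin{proof}
The equivalence of the two ranks follows from (\ref{maina}) and (\ref{upper}). Theorem
\ref{thKL} now gives the upper bounds. Conditioning on $X_1$ and using Jensen's inequality,
$$
\E\|\hat\Sigma-\Sigma\|\ge\frac1n\E\|X\otimes X-\Sigma\|
\ge\frac{\E\|X\|^2-\|\Sigma\|}{n},
$$
which completes the proof of (\ref{cov1}).

Assume (\ref{nondeg}). Put $\zeta=\la X,u\ra/\|\Sigma\|^{1/2}$, let $(X',\zeta')$ be an
independent copy of $(X,\zeta)$, and define
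$$
Z:=\zeta X-\zeta'X',\qquad V:=Z\,{\bf 1}\{|\zeta|\vee|\zeta'|\le\tau\}.
$$
For every $v\in E^*$ we have $\E\la Z,v\ra^2\ge2a^2\la\Sigma v,v\ra$ and
$\E\la Z,v\ra^4\lesssim K^8\la\Sigma v,v\ra^2$. Also
$\Prob\{|\zeta|\vee|\zeta'|>\tau\}\le4e^{-\tau^2/(2K^2)}$. By the Cauchy--Schwarz inequality
we can choose $\tau$, depending only on $K$ and $a$, so that
$\operatorname{Cov}(V)\succeq a^2\Sigma$. Since $V$ is symmetric,
$$
\E e^{\la V,v\ra}=\E\cosh\la V,v\ra\le\E\cosh(2\tau\la X,v\ra)
\le e^{2\tau^2K^2\la\Sigma v,v\ra}.
$$
Hence $V$ is $(2\tau K/a)$-subgaussian. So is $n^{-1/2}\sum_jV_j$, where $(Z_j,V_j)$ is
constructed from the independent pairs $(X_j,X_j')$. Theorem \ref{main} and Anderson's
inequality yield
$$
\E\Bigl\|\sum_{j=1}^nV_j\Bigr\|\gtrsim_{K,a}\frac{\sqrt n\,\E\|Y\|}{\rho(E)}.
$$
Exchanging $X_j$ and $X_j'$ on the event $|\zeta_j|\vee|\zeta_j'|>\tau$ preserves the joint
law and turns $Z_j$ into $2V_j-Z_j$. Consequently,
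$$
\E\Bigl\|\sum_jV_j\Bigr\|\le\E\Bigl\|\sum_jZ_j\Bigr\|
\le\frac{2n}{\|\Sigma\|^{1/2}}\,\E\|\hat\Sigma-\Sigma\|.
$$
This proves the lower bound of order $\|\Sigma\|\sqrt{\rk(\Sigma)/n}$. Since
$\rk(\Sigma)\ge2/\pi$, it also gives
$\|\Sigma\|/n\lesssim_{K,a,\rho(E)}\E\|\hat\Sigma-\Sigma\|$. Adding this to the first
inequality in (\ref{cov1}) gives the lower bound of order $\|\Sigma\|\rk(\Sigma)/n$.
\end{proof}

Let $n\to\infty$, and allow the space and the law to vary with $n$ while $K$ and $\rho(E)$
stay bounded. Then (\ref{cov1}) shows, without any use of (\ref{nondeg}), that
$$
\E\|\hat\Sigma-\Sigma\|=o(\|\Sigma\|)\quad\Longleftrightarrow\quad\rk(\Sigma)=o(n).
$$
For (\ref{cov2}), some nondegeneracy is needed even in Euclidean space. Let
$X\in\R\times\R^n$ equal $(g_0,0)$ or $n^{-1/4}(0,g_1,\dots,g_n)$, each with probability
$1/2$. This vector is $\sqrt2$-subgaussian, with $\|\Sigma\|=1/2$ and
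$\rk(\Sigma)\asymp\sqrt n$. Its sample covariance is block diagonal, and Theorem \ref{thKL}
applied to each block gives an error of order at most $n^{-1/2}$, whereas the right side of
(\ref{cov2}) is of order $n^{-1/4}$.

The next theorem shows that the assumption on the space cannot be weakened.

\begin{theorem}\label{equiv}
The following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] $E$ has finite cotype.
\item[\rm(ii)] Every subgaussian vector in $E$ is pregaussian.
\item[\rm(iii)] For every subgaussian vector in $E$, the sums $n^{-1/2}\sum_{j\le n}X_j$
converge in law.
\item[\rm(iv)] For every subgaussian vector in $E$, $\E\|\hat\Sigma-\Sigma\|=O(n^{-1/2})$.
\end{enumerate}
If they fail, then for every positive sequence $a_n\to0$ there is a $1$-subgaussian $X$ with
$\|X\|\le2$ such that $\E\|\hat\Sigma-\Sigma\|\ge a_n$ for all large $n$.
\end{theorem}

We use the following notation here and in Section \ref{proof}. Let $\mathcal H$ be the
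closure of $\{\la X,u\ra:u\in E^*\}$ in $L_2(\Prob)$. It is a separable Hilbert space.
The map $\la X,u\ra\mapsto\Sigma u$ extends to an operator $J:\mathcal H\to E$ of norm
$\|\Sigma\|^{1/2}$. For $K$-subgaussian $X$, continuity and Fatou's lemma give
\begin{equation}\label{HJ}
\la Jh,v\ra=\E\,h\la X,v\ra,\qquad \E e^{h}\le e^{K^2|h|^2/2},\qquad
h\in\mathcal H,\ v\in E^*.
\end{equation}

\begin{proof}[Proof of Theorem \ref{equiv}]
Theorems \ref{main} and \ref{thKL} give (i)$\Rightarrow$(ii)$\Rightarrow$(iv), and the
scalar central limit theorem gives (iii)$\Rightarrow$(ii). Assume (ii), and let $(h_k)$ be
an orthonormal basis of $\mathcal H$. By the It\^o--Nisio theorem, $\sum_kg_kJh_k$ converges
almost surely, and hence in $L_1$. By (\ref{HJ}), the vector
$X^{(d)}=X-\sum_{k\le d}h_kJh_k$ is $K$-subgaussian, with Gaussian counterpart
$\sum_{k>d}g_kJh_k$. Thus (\ref{upper}) shows that
$\sup_n\E\|n^{-1/2}\sum_{j\le n}X_j^{(d)}\|\to0$ as $d\to\infty$. The finite-dimensional
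central limit theorem now implies (iii).

It remains to prove the last assertion when (i) fails; this also gives
(iv)$\Rightarrow$(i). Choose $n_1<n_2<\cdots$ so that $a_n\le4^{-k-1}$ for $n\ge n_k$. Put
$N_k=2^{n_k}$, take vectors $x_{k,1},\dots,x_{k,N_k}$ satisfying (\ref{cube}), and set
$$
X:=\sum_{k\ge1}2^{-k}R_k,\qquad R_k:=\sum_{i\le N_k}\varepsilon_{k,i}x_{k,i}.
$$
Then $X$ is $1$-subgaussian and $\|X\|\le2$. Let $\Sigma_k$ and $\hat\Sigma_k$ be the
covariance and the sample covariance of $R_k$. Conditioning on the $k$-th blocks of the
observations gives $\E\|\hat\Sigma-\Sigma\|\ge4^{-k}\E\|\hat\Sigma_k-\Sigma_k\|$.
By (\ref{cube}) and the Hahn--Banach theorem, the vectors $x_{k,i}$ have biorthogonal
functionals $u_i$ of norm at most one. Suppose $n_{k-1}\le n<n_k$. Since $N_k>2^n$, two
distinct coordinates $i,l$ have the same signs in all $n$ observations, so that
$\la(\hat\Sigma_k-\Sigma_k)u_i,u_l\ra=1$. Hence
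$\E\|\hat\Sigma-\Sigma\|\ge4^{-k}\ge a_n$.
\end{proof}

Finally, subgaussian tails cannot be replaced by $\psi_\alpha$ tails for any $\alpha<2$,
even in uniformly convex spaces of cotype $2$.

\begin{proposition}\label{psi}
Let $1\le\alpha<2$ and $1\le p<2$. For every $N$ there is a centered random $N\times N$
matrix $X$ such that $\|\la X,B\ra\|_{L_r}\lesssim r^{1/\alpha}\|\la X,B\ra\|_{L_2}$ for all
matrices $B$ and all $r\ge2$, while $\E\|Y\|_p/\E\|X\|_p\to\infty$ as $N\to\infty$.
\end{proposition}

\begin{proof}
Let $k=\lceil N^{2-2/\alpha}\rceil$. Take independent $N\times k$ standard Gaussian matrices
$\Gamma,\Gamma'$, let $U,U'$ be the isometries in their polar decompositions, and put
$X=Nk^{-1/2}UU'^{\top}$. By orthogonal invariance, $\E\la X,B\ra^2=\|B\|_2^2$ and
$\E(\Gamma|U)=c_kU$. H\"older's inequality gives
$$
c_k=\frac{\E\|\Gamma\|_1}{k}\ge\frac{(\E\|\Gamma\|_2^2)^{3/2}}{k(\E\|\Gamma\|_4^4)^{1/2}}
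=\frac{N}{\sqrt{N+k+1}}\ge\sqrt{N/3}.
$$
By Jensen's inequality we may compare $X$ with either $k^{-1/2}\Gamma\Gamma'^{\top}$ or
$(N/k)^{1/2}U\Gamma'^{\top}$. Both are Gaussian conditionally on $\Gamma$. For $\|B\|_2=1$,
the $L_r$-norm of $\|B^\top\Gamma\|_2$ is $O(\sqrt k+\sqrt r)$, and $\|B^\top U\|_2\le1$.
Therefore
$$
\|\la X,B\ra\|_{L_r}\lesssim\sqrt r\,\bigl(1+\sqrt{(r\wedge N)/k}\bigr)\lesssim r^{1/\alpha}.
$$
On the other hand, $\|X\|_p=Nk^{1/p-1/2}$ and
$\E\|Y\|_p\ge N^{1/p}c_N\gtrsim N^{1/p+1/2}$. The ratio is at least of order
$(N/k)^{1/p-1/2}$.
\end{proof}

\section{Proof of the comparison inequality}\label{proof}

The proof of Theorem \ref{main} has three steps. First, finite cotype allows us to dominate
the Gaussian norm of a matrix by a weighted Schatten norm of exponent $q\lesssim\rho(E)^2$.
Second, a suitable conditional expectation of a subgaussian vector is the Gaussian
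divergence of a bounded matrix field. Its Hermite components can therefore be estimated in
$S_q$, where the Hermite projections are bounded, although they need not be bounded for
$E$-valued functions. Third, the Gaussian vector we want is the first Hermite component,
and Bernstein's inequality for polynomials isolates it.

Until the last step, fix a finite-dimensional Euclidean space $H$, a linear map $J:H\to E$
and an integer $d\ge1$. Let $g$ and $G$ be standard Gaussian vectors in $\R^d$ and $H$,
respectively. For linear maps $M:\R^d\to H$ define
$$
\ell(M):=\E\|JMg\|,\qquad L:=\max_{\|M\|\le1}\ell(M).
$$
We may assume $L>0$. It is important that the estimates below involve $L$ rather than
$\E\|JG\|$. We will let $H$ grow with $d$ fixed, and $L\le\|J\|\sqrt d$ stays bounded even
before $X$ is known to be pregaussian. For this reason no approximation property of $E$ is
needed.

\begin{lemma}\label{split}
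If $\rho(E)<\infty$, there is an integer $N_0\ge2$ with $\log N_0\lesssim\rho(E)^2$ such
that, for every $k\ge1$ and any $N=N_0^k$ independent symmetric integrable vectors $Z_j$
in $E$,
\begin{equation}\label{splitineq}
\frac1N\sum_{j=1}^N\E\|Z_j\|\le2^{-k}\,\E\Bigl\|\sum_{j=1}^NZ_j\Bigr\|.
\end{equation}
\end{lemma}

\begin{proof}
The index at which $|g_1|,\dots,|g_N|$ attain their maximum is uniformly distributed and is
independent of the maximum. Hence, for any $x_1,\dots,x_N\in E$,
$$
\frac{\E\max_j|g_j|}{N}\sum_j\|x_j\|\le\E\max_j|g_j|\|x_j\|
\le\E\Bigl\|\sum_jg_jx_j\Bigr\|\le\rho(E)\,\E\Bigl\|\sum_j\varepsilon_jx_j\Bigr\|.
$$
Since $\E\max_{j\le N}|g_j|\gtrsim\sqrt{\log N}$, we can choose $N_0$ of the required size with
$\E\max_{j\le N_0}|g_j|\ge2\rho(E)$. Taking $x_j=Z_j$ and integrating proves the case $k=1$.
The general case follows by induction, after dividing the vectors into $N_0$ equal groups.
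\end{proof}

The next lemma says that a random contraction that is small on average has a small Gaussian
norm. It is a matrix counterpart of the estimate for Gaussian sums over sparse random
subsets that underlies Theorem \ref{thMP}.

\begin{lemma}\label{thin}
Suppose $\rho(E)<\infty$, and let $N=N_0^k$ with $k\ge1$. If a random map $M:\R^d\to H$
satisfies
$$
\|M\|\le1,\qquad \E MM^\top\preceq N^{-1}I,\qquad \E\|M\|_2^2\le d/N,
$$
then $\E\,\ell(M)\le6\cdot2^{-k}L$.
\end{lemma}

\begin{proof}
Take independent copies $M_1,\dots,M_N$ and set
$$
S=\sum_jM_jM_j^\top,\qquad S_j=S-M_jM_j^\top,\qquad R=\E(I+S_j)^{-1}.
$$
Operator convexity of the inverse gives $R\succeq(I+\E S_j)^{-1}\succeq I/2$. Define
$$
\tilde M_j:=R^{-1}(I+S_j)^{-1}M_j,\qquad A:=\sum_j\tilde M_j\tilde M_j^\top.
$$
Since $S_j$ is independent of $M_j$, we have $\E(\tilde M_j|M_j)=M_j$. As $\ell$ is a
seminorm, $\E\ell(M)\le\E\ell(\tilde M_j)$. Also $\|\tilde M_j\|_2\le2\|M_j\|_2$, so
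$\E\tr A\le4d$. Multiplying by $I+S$ verifies the identity
$$
(I+S_j)^{-1}M_j=(I+S)^{-1}M_j\bigl(I+M_j^\top(I+S_j)^{-1}M_j\bigr).
$$
The last factor has norm at most $2$. Because $s/(1+s)^2\le1/4$ for $s\ge0$, we obtain
$$
A\preceq4R^{-1}(I+S)^{-1}S(I+S)^{-1}R^{-1}\preceq R^{-2}\preceq4I.
$$

Now condition on $M_1,\dots,M_N$. Apply (\ref{splitineq}) to the vectors
$J\tilde M_jg^{(j)}$, where the $g^{(j)}$ are independent copies of $g$. This gives
$$
\frac1N\sum_j\ell(\tilde M_j)\le2^{-k}\,\E_G\|JA^{1/2}G\|.
$$
Let $\Gamma:\R^d\to H$ be an independent standard Gaussian matrix. The vector $\Gamma g$ has
the same law as $|g|G$, with $g$ and $G$ independent. Thus
$$
\E|g|\cdot\E_G\|JA^{1/2}G\|=\E_\Gamma\,\ell(A^{1/2}\Gamma)
\le L\,\E_\Gamma\|A^{1/2}\Gamma\|\le L\bigl(\sqrt{d\|A\|}+\sqrt{\tr A}\bigr),
$$
where the last step is the Chevet--Gordon inequality \cite{Gordon}. The expectation of the
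right side is at most $4L\sqrt d$. Since $\E|g|\ge\sqrt{2d/\pi}$ and $4\sqrt{\pi/2}<6$, the
lemma follows.
\end{proof}

We now obtain the Schatten norm. The idea comes from Pisier's factorization theorem for
operators from a $C^*$-algebra to a space of finite cotype \cite{Pisier86}, combined with the
interpolation of weighted noncommutative $L_p$-spaces \cite{Kosaki}. We prove the version
needed here, which has a one-sided weight and an exponent controlled by $\rho(E)$.

\begin{lemma}\label{factor}
There are an exponent $q\ge2$ with $q\lesssim\rho(E)^2\wedge\log(d+1)$ and an operator
$W:H\to H$ such that, for all $M:\R^d\to H$,
\begin{equation}\label{factorineq}
\ell(M)\le43L\,\|WM\|_q,\qquad \|WM\|_q\le2\|M\|.
\end{equation}
\end{lemma}

\begin{proof}
Since $M$ has rank at most $d$, the choice $W=I$, $q=2\vee\log_2d$ always works. It remains
to prove (\ref{factorineq}) with $q=2\log_2(2N_0)\ge4$ when $\rho(E)<\infty$.

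\emph{Construction of the weight.} For $k\ge1$ and $N=N_0^k$, consider the compact set
$$
\mathcal A_k:=\{M:\ \|M\|\le1,\ \|M\|_2^2\le d/N,\ \ell(M)\ge7\cdot2^{-k}L\}.
$$
By Lemma \ref{thin}, every convex combination of the matrices $MM^\top$ with
$M\in\mathcal A_k$ has an eigenvalue larger than $1/N$. The minimax theorem gives a matrix
$D_k\succeq0$ of trace one such that $\tr(D_kMM^\top)>1/N$ for all $M\in\mathcal A_k$.
If $\mathcal A_k$ is empty, take any $D_k\succeq0$ of trace one. Put
$$
D:=d^{-1}I+\sum_{k\ge1}2^{-k}D_k,\qquad |M|_D:=\|D^{1/2}M\|_2,\qquad W:=D^{1/q}.
$$
If $|M|_D^2\le(2N_0)^{-k}$, then $\|M\|_2^2\le d/N$ and $\tr(D_kMM^\top)\le1/N$, so
$M\notin\mathcal A_k$. Hence
\begin{equation}\label{holder}
\|M\|\le1\ \text{ and }\ |M|_D^2\le(2N_0)^{-k}
\quad\Longrightarrow\quad\ell(M)\le7\cdot2^{-k}L.
\end{equation}
This is trivially true for $k=0$ as well. Any collection of at most $d$ eigenvalues of $D$
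has sum at most $2$. The singular values satisfy $s_i(WM)\le s_i(W)\|M\|$, and $WM$ has rank
at most $d$. This proves the second inequality in (\ref{factorineq}).

\emph{Interpolation.} Suppose $\|WM\|_q\le1$, and write the singular value decomposition
$WM=\sum_is_ie_if_i^\top$ with $s_i>0$. For an integer $j\ge0$ define
$$
F_j(z):=2^{j(1-qz/2)}D^{-z/2}\sum_is_i^{qz/2}e_if_i^\top,\qquad 0\le\operatorname{Re}z\le1.
$$
This function is bounded and analytic on the strip, and $F_j(2/q)=M$. For real $t$,
$$
\|F_j(\mathrm it)\|\le2^j,\qquad |F_j(1+\mathrm it)|_D\le2^{j(1-q/2)}.
$$
Express $F_j(2/q)$ as the integral of the boundary values against harmonic measure, and let
$M_j$ be the real part of the contribution of the line $\operatorname{Re}z=0$. Then
$$
\|M_j\|\le2^j,\qquad |M-M_j|_D\le2^{j(1-q/2)}.
$$
In particular, $M_j\to M$. The matrix $\Delta_j:=(M_{j+1}-M_j)/(3\cdot2^j)$ satisfies
$\|\Delta_j\|\le1$ and $|\Delta_j|_D^2\le2^{-jq}=(2N_0)^{-2j}$. By (\ref{holder}) with $k=2j$,
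$$
\ell(M)\le\ell(M_0)+\sum_{j\ge0}3\cdot2^j\ell(\Delta_j)\le L+21L\sum_{j\ge0}2^{-j}=43L.
$$
The first inequality in (\ref{factorineq}) follows by homogeneity.
\end{proof}

Let $\gamma$ be the law of $g$, and let $Q_k$ be the orthogonal projection of $L_2(\gamma)$
onto the span of the Hermite polynomials of degree $k$. It acts entrywise on vector-valued
and matrix-valued functions. The following estimate is standard; we include its proof to
exhibit the dependence on $q$.

\begin{lemma}\label{hermite}
There is an absolute constant $C$ such that, for all $q\ge2$, $k\ge0$ and square integrable
matrix-valued functions $F$,
$$
(\E\|Q_kF(g)\|_q^2)^{1/2}\le(C\sqrt q)^k(\E\|F(g)\|_q^2)^{1/2}.
$$
\end{lemma}

\begin{proof}
The case $k=0$ is Jensen's inequality. Write $Q_1F=\sum_ig_iF_i$, where $F_i=\E g_iF(g)$.
The noncommutative Khintchine inequality \cite{LP,Pisier98} states that
$$
\Bigl(\E\Bigl\|\sum_ig_iF_i\Bigr\|_q^2\Bigr)^{1/2}\lesssim\sqrt q\,
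\max\Bigl\{\Bigl\|\sum_iF_iF_i^\top\Bigr\|_{q/2}^{1/2},
\Bigl\|\sum_iF_i^\top F_i\Bigr\|_{q/2}^{1/2}\Bigr\}.
$$
By Bessel's inequality, $\sum_iF_iF_i^\top\preceq\E FF^\top$ and
$\sum_iF_i^\top F_i\preceq\E F^\top F$. Both majorants have $S_{q/2}$-norm at most
$\E\|F\|_q^2$. This proves the case $k=1$.

For general $k$, realize $g$ as $k^{-1/2}(g^{(1)}+\dots+g^{(k)})$ with independent standard
Gaussian summands. Apply $Q_1$ to $F(g)$ in each of the $k$ variables, and then take the
conditional expectation given $g$. The result is $(k!/k^k)Q_kF(g)$. To verify this, it is
enough to consider the functions $F_t(x)=e^{\la t,x\ra-|t|^2/2}$, which are total in
$L_2(\gamma)$. The $k$ projections turn $F_t$ into $k^{-k/2}\prod_j\la t,g^{(j)}\ra$, whose
inner product with $F_s(g)$ is $\la t,s\ra^k/k^k$, whereas
$\E(Q_kF_t)F_s=\la t,s\ra^k/k!$. The lemma now follows from Fubini's theorem and
$k^k/k!\le e^k$.
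\end{proof}

The next lemma supplies the matrix field. Its first ingredient, a martingale coupling whose
conditional laws are more log-concave than the Gaussian, is due to Hua, Song and Tudose
\cite{HST}. The second is the usual construction of a Stein kernel for a Lipschitz image of a
Gaussian vector; compare \cite{Chatterjee}. We use Caffarelli's theorem \cite{Caffarelli}: a
probability measure with a log-concave density relative to the standard Gaussian measure is
the image of that measure under a $1$-Lipschitz map.

\begin{lemma}\label{stein}
Let $\xi$ be a centered random vector in $H$ with finitely many values and covariance
$C_\xi$. Suppose that $\E f(2\xi)\le\E f(G)$ for every convex $f$. Then there are a coupling
of $\xi$ and $G$ and a measurable field of operators $A(x):H\to H$ such that
$\|A(x)\|\le2$, $\E A(G)=C_\xi$, and
\begin{equation}\label{steinid}
\E\,\xi f(G)=\E\,A(G)\nabla f(G)
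\end{equation}
for every real polynomial $f$.
\end{lemma}

\begin{proof}
Let $\xi$ take the values $z_i$ with probabilities $p_i>0$. For $a_i\in\R$ and $b_i\in H$
consider the smooth function
$$
\Lambda(a,b):=\E\log\sum_ip_ie^{a_i+\la b_i,G\ra}-\sum_ip_i(a_i+\la b_i,z_i\ra).
$$
It is unchanged when the same pair is added to every $(a_i,b_i)$. To minimize it, we may thus
restrict to the subspace where $\sum p_ia_i=0$ and $\sum p_ib_i=0$. Put
$\varphi(x)=\max_i(a_i+\la b_i,x\ra)$. On this subspace,
$$
\sum_ip_i(a_i+\la b_i,z_i\ra)=\frac12\sum_ip_i(a_i+\la b_i,2z_i\ra)
\le\frac12\E\varphi(2\xi)\le\frac12\E\varphi(G),
$$
so $\Lambda\ge\frac12\E\varphi(G)+\log\min_ip_i$. The quantity $\E\varphi(G)$ is continuous
and positively homogeneous in $(a,b)$. It is strictly positive at nonzero points of the
subspace, because $\varphi$ is then the maximum of affine functions that have weighted average
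zero and do not all vanish. Therefore $\Lambda$ attains its minimum.

At a minimizer, the functions
$$
w_i(x):=\frac{p_ie^{a_i+\la b_i,x\ra}}{\sum_lp_le^{a_l+\la b_l,x\ra}}
$$
satisfy $\E w_i(G)=p_i$ and $\E\,Gw_i(G)=p_iz_i$. Define the coupling by
$\Prob\{\xi=z_i|G\}=w_i(G)$. Then $\E(G|\xi)=\xi$. Each $w_i$ is log-concave, so the
conditional law of $G$ given $\xi=z_i$ is the law of $T_i(Z)$, where $Z$ is standard Gaussian
and $T_i$ is $1$-Lipschitz.

Let $Z_s=sZ+\sqrt{1-s^2}Z'$, with $Z'$ an independent copy of $Z$, and let $T_i'$ denote the
Jacobian matrix. The Gaussian covariance identity gives
$$
\E\,(T_i(Z)-z_i)f(T_i(Z))
=\E\Bigl[\Bigl(\int_0^1T_i'(Z_s)\,ds\Bigr)T_i'(Z)^\top\,\nabla f(T_i(Z))\Bigr].
$$
The matrix in front of $\nabla f$ has norm at most one. Let $\tau_i(x)$ be its conditional
expectation given $T_i(Z)=x$, and put $\tau=\sum_iw_i\tau_i$. Then $\|\tau\|\le1$ and
$\E(G-\xi)f(G)=\E\,\tau(G)\nabla f(G)$. Subtracting this from $\E\,Gf(G)=\E\nabla f(G)$
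proves (\ref{steinid}) with $A=I-\tau$. Linear functions $f$ give
$\E A(G)=\E\,\xi G^\top=\E\,\xi\xi^\top=C_\xi$.
\end{proof}

We can now prove the finite-dimensional form of the theorem. The use of Bernstein's
inequality at the end follows the proof of the logarithmic bound on the $K$-convexity constant
in Chapter 2 of \cite{PisierBook}. Write
$$
\rho_d:=\rho(E)\wedge\sqrt{\log(d+1)}.
$$

\begin{lemma}\label{finite}
Let $\xi$ be as in Lemma \ref{stein}. For every $U:\R^d\to H$ with $\|U\|\le1$ and every
integer $m\ge1$,
\begin{equation}\label{finiteineq}
\ell(C_\xi U)\lesssim m\rho_d\,\E\|J\xi\|+m2^{-m}L.
\end{equation}
\end{lemma}

\begin{proof}
Use the coupling of Lemma \ref{stein}, and realize $g$ as
$U^\top G+(I-U^\top U)^{1/2}\tilde g$, where $\tilde g$ is an independent standard Gaussian
vector in $\R^d$. Define
$$
\Phi(g):=\E(\xi|g),\qquad B(g):=\E(A(G)U|g).
$$
Then $\|B\|\le2$ and $\E B=C_\xi U$. Applying (\ref{steinid}) conditionally on $\tilde g$, we
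obtain $\E\,\Phi f=\E\,B\nabla f$ for all polynomials $f$ on $\R^d$. Since
$\nabla Q_k=Q_{k-1}\nabla$, it follows that
\begin{equation}\label{levels}
\E\,(Q_k\Phi)f=\E\,(Q_{k-1}B)\nabla f,\qquad k\ge1.
\end{equation}
In particular, $Q_1\Phi(g)=C_\xi Ug$. Also $Q_0\Phi=0$.

We next estimate all the Hermite components. Let $g',g''$ be independent standard Gaussian
vectors in $\R^d$, and now take $g=(g'+g'')/\sqrt2$. Integration by parts in $g''$,
Mehler's formula and (\ref{levels}) give
$$
\E\bigl[(Q_{k-1}B)(g')\,g''f(g)\bigr]=2^{-1/2}\,\E\bigl[(Q_{k-1}B)(g')\nabla f(g)\bigr]
=2^{-k/2}\,\E\,(Q_k\Phi)f.
$$
Polynomials are dense in $L_2(\gamma)$, so
$$
Q_k\Phi(g)=2^{k/2}\,\E\bigl[(Q_{k-1}B)(g')\,g''\,\big|\,g\bigr].
$$
Apply Jensen's inequality and then Lemmas \ref{factor} and \ref{hermite}. The fixed operator
$W$ commutes with $Q_{k-1}$, and $\|WB\|_q\le4$ pointwise. For an absolute constant $C_1\ge1$,
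we get
\begin{equation}\label{growth}
\E\|JQ_k\Phi\|\le2^{k/2}\,\E\,\ell(Q_{k-1}B)
\le43\cdot2^{k/2}L\,\E\|Q_{k-1}(WB)\|_q\le C_1L(C_1\sqrt q)^{k-1}.
\end{equation}

For $|s|<1$, Mehler's formula represents $\sum_ks^kQ_k\Phi(x)$ as
$\E\,\Phi(sx+\sqrt{1-s^2}g')$. Hence
$$
\E\Bigl\|\sum_{k\ge1}s^kJQ_k\Phi\Bigr\|\le\E\|J\Phi\|\le\E\|J\xi\|.
$$
Let $\delta=(2C_1\sqrt q)^{-1}$, and consider the polynomial $P(s)=\sum_{k=1}^ms^kJQ_k\Phi$
with values in $L_1(\gamma;E)$. By (\ref{growth}),
$$
\sup_{|s|\le\delta}\|P(s)\|_{L_1(\gamma;E)}\le\E\|J\xi\|+2C_1\delta\,2^{-m}L.
$$
Bernstein's inequality states that a real polynomial $p$ of degree at most $m$ satisfies
$|p'(0)|\le(m/\delta)\sup_{|s|\le\delta}|p(s)|$. By duality it holds for polynomials with
values in any real Banach space. Since $\|P'(0)\|_{L_1(\gamma;E)}=\ell(C_\xi U)$, we conclude
that
$$
\ell(C_\xi U)\le2C_1m\sqrt q\,\E\|J\xi\|+2C_1m2^{-m}L.
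$$
It remains to recall that $\sqrt q\lesssim\rho_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal H$ and $J$ be as in (\ref{HJ}). For $U:\R^d\to\mathcal H$ put
$\ell(U)=\E\|JUg\|$, and let
$$
L_d:=\sup_{\|U\|\le1}\ell(U)\le\sqrt{d\|\Sigma\|}<\infty.
$$

\emph{A bound on $L_d$.} Assume first that $\E\|X\|<\infty$. Choose finite $\sigma$-algebras
$\mathcal F_j$ that increase and generate $\sigma(X)$. On an atom $F$ of $\mathcal F_j$ of
positive probability, let $\xi_j$ equal the orthogonal projection of ${\bf 1}_F/\Prob(F)$ onto
$\mathcal H$. This is a random vector in $\mathcal H$ with finitely many values, and
$$
\la\xi_j,h\ra_{\mathcal H}=\E(h|\mathcal F_j),\qquad J\xi_j=\E(X|\mathcal F_j).
$$
Therefore $\xi_j$ is centered, $\E\|J\xi_j\|\le\E\|X\|$, and
$\E e^{\la\xi_j,h\ra}\le e^{K^2|h|^2/2}$ by (\ref{HJ}). Its covariance $C_j$ satisfies
$0\preceq C_j\preceq I$. By martingale convergence,
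$\la C_jh,h\ra=\|\E(h|\mathcal F_j)\|_{L_2}^2\to|h|^2$, so $C_j\to I$ strongly.

Fix a contraction $U:\R^d\to\mathcal H$. Let $H$ be the span of its range and of the values of
$\xi_j$. By Theorem \ref{thvH}, the vector $\xi=\xi_j/(2C_0K)$ satisfies the hypotheses of
Lemma \ref{stein}. The number $L$ associated with $H$ is at most $L_d$. Thus
(\ref{finiteineq}) gives
$$
\ell(C_jU)\le C_2Km\rho_d\,\E\|X\|+C_2K^2m2^{-m}L_d
$$
with an absolute constant $C_2$. Let $j\to\infty$, and then take the supremum over $U$. The
left side becomes $L_d$. Choose $m\lesssim\log(eK)$ so that $C_2K^2m2^{-m}\le1/2$. Since
$L_d$ is finite, the last term can be absorbed, and
\begin{equation}\label{Ld}
L_d\lesssim\rho_d\,K\log(eK)\,\E\|X\|,\qquad d\ge1.
\end{equation}
Taking $Ut=\sum_it_i\la X,u_i\ra$ proves (b), which is trivial if $\E\|X\|=\infty$.

\emph{Construction of $Y$.} Suppose now that $E$ has finite cotype, still assuming
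$\E\|X\|<\infty$. Let $(h_k)$ be an orthonormal basis of $\mathcal H$. By (\ref{Ld}), the
partial sums of $\sum_kg_kJh_k$ are bounded in $L_1$ by a number
$b\lesssim\rho(E)K\log(eK)\E\|X\|$. If they were not Cauchy in $L_1$, there would be
$\eta>0$ and infinitely many disjoint finite blocks of the series, each of expected norm at
least $\eta$. By Jensen's inequality, any finite sum of these blocks has expected norm at most
$b$. Lemma \ref{split} would then give $\eta\le2^{-k}b$ for every $k$, which is impossible.
So the series converges in $L_1$ to a centered Gaussian vector $Y$ with $\E\|Y\|\le b$. By
(\ref{HJ}) and Parseval's identity, its covariance is $\Sigma$.

\emph{Integrability.} It remains to show that $\E\|X\|<\infty$ is automatic when $E$ has
finite cotype. Let $X_R=\varepsilon X{\bf 1}\{\|X\|\le R\}$, with an independent sign
$\varepsilon$, and denote its covariance by $\Sigma_R$. By the Cauchy--Schwarz inequality,
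$$
\la(\Sigma-\Sigma_R)u,u\ra\lesssim K^2\,\Prob\{\|X\|>R\}^{1/2}\la\Sigma u,u\ra,
$$
so $\Sigma\preceq2\Sigma_R$ for large $R$. Moreover,
$$
\E e^{\la X_R,u\ra}\le\E\cosh\la X,u\ra\le e^{K^2\la\Sigma_Ru,u\ra}.
$$
Thus $X_R$ is bounded and $\sqrt2K$-subgaussian, and by what we have proved it has a Gaussian
counterpart $Y_R$. Every partial sum of $\sum_kg_kJh_k$ has covariance at most
$\Sigma\preceq2\Sigma_R$. By Anderson's inequality, its expected norm is at most
$\sqrt2\,\E\|Y_R\|$. The series therefore converges, as above. Hence $X$ is pregaussian, and
(\ref{upper}) gives $\E\|X\|<\infty$.
\end{proof}

\end{document}
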